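\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Sp{\mathbb{S}^{d-1}}
\def\Var{\mathrm{Var}}
\def\cH{\mathcal{H}}
\def\cK{\mathcal{K}}
\def\cN{\mathcal{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Why Quantization Gives Exponential Eigenvalue Decay:\\ A Short Proof via the Poisson Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rounding the weights of a wide neural network at random shrinks the function space of its neural tangent kernel (NTK). The main theorem of Zhang, Yin and Wang makes this precise: on the sphere $\Sp$, the degree-$k$ eigenvalue of the NTK of a binary weight neural network equals $C^{-k}$ up to powers of $k$. In this paper we give a short, self-contained proof. We compare the Taylor coefficients of the NTK with those of an average of Poisson kernels, and a single beta integral then gives both the upper and the lower bound. No Gegenbauer polynomial is needed. The proof also finds the exact order $k^{-(d+1)/2}C^{-k}$ and the base $C=(1+\sqrt{1-\rho^2})/\rho$, where $\rho$ is the variance of the weights before rounding. This corrects the constants in the original calculation.
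\end{abstract}

\section{Introduction}

Binary weights make a neural network cheap to store and evaluate, and the noise of rounding has long been thought to regularize it \citep{courbariaux2015}. \citet{zhang2022} gave a spectral explanation. They averaged a wide network over stochastic rounding, obtained a smooth \emph{quasi neural network}, and studied its neural tangent kernel \citep{jacot2018}. Their main result, Theorem~12, states that the eigenvalue $u_k$ of this kernel on spherical harmonics of degree $k$ satisfies
\begin{equation}\label{eq:original}
\mathrm{Poly}_1(k)\,C^{-k}\le u_k\le \mathrm{Poly}_2(k)\,C^{-k}
\end{equation}
when the dimension $d$ is fixed and $k$ is large. With real weights the decay is only polynomial.

The difficulty in \eqref{eq:original} is to obtain the same base $C$ on both sides. The original argument expands the activation and its derivative in Gegenbauer polynomials by Rodrigues' formula. It estimates the resulting alternating series, averages the squared estimates over the norm of a Gaussian weight vector, and combines the pieces by a three-term recurrence.

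In this paper we replace these steps by one comparison of power series with nonnegative coefficients. We write $A\asymp B$ when $A/B$ lies between two positive constants that depend only on the dimension and the other fixed parameters. Our contributions are the following.
\begin{itemize}
\item We prove \eqref{eq:original} from the definition of the kernel, using no lemma of \citet{zhang2022}. The eigenvalue estimate rests on Poisson's formula for the ball and Euler's beta integral.
\item The same proof gives $u_k\asymp(k+1)^{-(d+1)/2}C^{-k}$ with an explicit $C$. It also explains the similarity, noted by \citet{zhang2022}, with a Gaussian kernel of random scale: that kernel is a multiple of a Poisson kernel.
\end{itemize}

\section{Related work}

\paragraph{NTK of real and binary weight networks.}
The Gaussian expectations of ReLU and its derivative are the arc-cosine kernels of \citet{cho2009}, and an arcsine formula for the error function activation goes back to \citet{williams1996}. We rederive the formulas we need. The spectra of ReLU kernels were found by \citet{bach2017}, \citet{bietti2019} and \citet{geifman2020}. The binary weight model and the statement \eqref{eq:original} are due to \citet{zhang2022}. We know of no proof of \eqref{eq:original} in the literature besides their argument.

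\paragraph{From Taylor coefficients to eigenvalues.}
\citet{azevedo2014} express the eigenvalues of a dot-product kernel as a series in its Taylor coefficients, and \citet{murray2023} apply this series to NTKs. For coefficients of order $\rho^n$, \citet{scetbon2021} bound the eigenvalues between multiples of $(\rho/4)^k$ and $\rho^k$. These bases differ, so such bounds do not give \eqref{eq:original}. The idea of comparing kernels coefficient by coefficient is taken from \citet{chen2021} and \citet{geifman2022}, who use it in the regime of polynomial decay.

\paragraph{Analytic kernels and mixtures.}
Our base $C$ is the classical parameter of the Bernstein ellipse through $1/\rho$. It also arises from the contour integral for Gegenbauer coefficients, which has a hypergeometric kernel \citep{cantero2012,wang2016}. Our comparison function is, up to scaling its value and its argument, a member of the $\mathcal F$-family of \citet{alegria2021}. \citet{hubbert2022} study the spectrum of that family through ${}_4F_3$ series. What we add is the choice of a member that is an average of Poisson kernels, so that its spectrum can be read off directly.

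\section{Preliminary}

\subsection{Dot-product kernel}

Let $d\ge2$, and let $\tau$ be the uniform probability measure on $\Sp$. A spherical harmonic of degree $k$ is the restriction to $\Sp$ of a homogeneous harmonic polynomial of degree $k$. Let $\{Y_{k,j}\}$ be a real orthonormal basis of $L^2(\tau)$ in which $Y_{k,1},\dots,Y_{k,N(d,k)}$ are harmonics of degree $k$.

The Funk--Hecke theorem \citep[Chapter~1]{dai2013} says that for continuous $f:[-1,1]\to\R$ there are numbers $\lambda_k(f)$ such that
\[
\int f(\langle x,x'\rangle)\,Y(x')\,d\tau(x')=\lambda_k(f)\,Y(x)
\]
for every harmonic $Y$ of degree $k$. If all $\lambda_k(f)$ are nonnegative, Mercer's theorem \citep[Section~4.5]{steinwart2008} gives the uniformly convergent expansion
\begin{equation}\label{eq:mercer}
f(\langle x,x'\rangle)=\sum_{k=0}^\infty\lambda_k(f)\sum_{j=1}^{N(d,k)}Y_{k,j}(x)Y_{k,j}(x').
\end{equation}

The map $f\mapsto\lambda_k(f)$ is linear, and $|\lambda_k(f)|\le\|f\|_\infty$. On monomials it is nonnegative, because for $Y=Y_{k,1}$,
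\begin{equation}\label{eq:monomial}
\lambda_k(t^n)=\iint\langle x,x'\rangle^n\,Y(x)Y(x')\,d\tau(x)\,d\tau(x')
=\Big\|\int x^{\otimes n}\,Y(x)\,d\tau(x)\Big\|^2\ge0 .
\end{equation}
If $f=\sum_n f_nt^n$ has summable nonnegative coefficients, then $\lambda_k(f)=\sum_nf_n\lambda_k(t^n)$ is a sum of nonnegative terms. For two such series $f$ and $g$ we therefore have
\begin{equation}\label{eq:compare}
B_1g_n\le f_n\le B_2g_n\ \text{ for all }n
\quad\Longrightarrow\quad
B_1\lambda_k(g)\le\lambda_k(f)\le B_2\lambda_k(g)\ \text{ for all }k .
\end{equation}

\subsection{Poisson kernel}

Poisson's formula \citep[Chapter~1]{axler2001} states that a harmonic polynomial $h$ on $\R^d$ satisfies
\[
h(sx)=\int\frac{1-s^2}{(1-2s\langle x,x'\rangle+s^2)^{d/2}}\,h(x')\,d\tau(x'),
\qquad x\in\Sp,\quad 0\le s<1 .
\]
If $h$ is homogeneous of degree $k$, the left side is $s^kh(x)$. So for
\[
p_q(t)=(1-qt)^{-d/2},\qquad Q(s)=\frac{2s}{1+s^2},\qquad 0\le q,s<1,
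\]
the binomial series and Poisson's formula give, respectively,
\begin{equation}\label{eq:poisson}
p_q(t)=\sum_{n=0}^\infty\frac{\Gamma(n+d/2)}{\Gamma(d/2)\,n!}\,q^nt^n,
\qquad
\lambda_k\big(p_{Q(s)}\big)=\frac{(1+s^2)^{d/2}}{1-s^2}\,s^k .
\end{equation}

The only asymptotic fact we use is that $\Gamma(n+\alpha)/n!\asymp(n+1)^{\alpha-1}$ for fixed $\alpha>0$. With Euler's beta integral it gives, for fixed $b>0$ and $m>-1$,
\begin{equation}\label{eq:beta}
\int_0^b s^n(b-s)^m\,ds=\frac{n!\,\Gamma(m+1)}{\Gamma(n+m+2)}\,b^{n+m+1}\asymp(n+1)^{-m-1}b^n .
\end{equation}

\section{Model of binary weight neural network}

\subsection{Notations}

The inputs are $x,x'\in\Sp$, and $t=\langle x,x'\rangle$. A prime on a neuron's value means that it is evaluated at $x'$. The hidden widths are $d_1$ and $d_2$. The weight scale is $c>0$, the bias scale is $\beta\in\R$, and we put $a=c/d$. We write $\psi(z)=\max(z,0)$ for ReLU, and $\varphi$ and $\Phi$ for the standard normal density and distribution function.

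\subsection{Quasi neural network}

We recall the definitions of \citet{zhang2022}. The network has a frozen linear layer $w_0$, a binary layer, and a real output layer $w_2$. Each binary weight is a random sign whose mean $\theta_{ij}$ is trainable.

\begin{assumption}\label{ass:init}
At initialization the biases are zero and the other parameters are independent, with $w_{0,i}\sim\cN(0,I_d)$ and $w_{2,j}\sim\cN(0,1)$. The $\theta_{ij}$ share a centered law on $[-1,1]$ with variance $\rho=\Var[\theta]\in(0,1)$.
\end{assumption}

The quasi neural network models rounding as Gaussian noise of variance $\varsigma^2=a(1-\rho)$ in each pre-activation, and averages over it. Its activation is
\begin{equation}\label{eq:act}
\tilde\psi(\nu)=\E\,\psi(\nu+\varsigma Z)=\varsigma\varphi(\nu/\varsigma)+\nu\Phi(\nu/\varsigma),\qquad Z\sim\cN(0,1),
\end{equation}
and its output $\bar y$ is given by
\[
x_{1,i}=\frac{\langle w_{0,i},x\rangle}{\sqrt d},\qquad
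\nu_j=\sqrt{\frac c{d_1}}\sum_{i=1}^{d_1}\theta_{ij}x_{1,i}+\beta b_{1,j},\qquad
\bar y=\frac1{\sqrt{d_2}}\sum_{j=1}^{d_2}w_{2,j}\tilde\psi(\nu_j)+\beta b_2 .
\]
The NTK of the binary weight neural network, $\cK_{BWNN}$, is defined as the infinite-width limit at initialization of
\begin{equation}\label{eq:ntk}
\widehat\cK(x,x')=\sum_{i,j}\frac{\partial\bar y}{\partial\theta_{ij}}\frac{\partial\bar y'}{\partial\theta_{ij}}
+\sum_j\frac{\partial\bar y}{\partial b_{1,j}}\frac{\partial\bar y'}{\partial b_{1,j}}
+\sum_j\frac{\partial\bar y}{\partial w_{2,j}}\frac{\partial\bar y'}{\partial w_{2,j}} .
\end{equation}

\section{Capacity of binary weight neural network}

\subsection{Eigenvalues of the NTK}

In the limit, $\nu_j$ is Gaussian with variance $a\rho$. The noise in \eqref{eq:act} raises this variance to $a$ and leaves the covariance between two inputs unchanged. Rounding thus turns the correlation $t$ into $\rho t$, and the kernel can be written with the arc-cosine functions
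\[
\kappa_0(z)=\frac14+\frac{\arcsin z}{2\pi},\qquad
\kappa_1(z)=z\,\kappa_0(z)+\frac{\sqrt{1-z^2}}{2\pi}.
\]

\begin{lemma}\label{lem:kernel}
Under Assumption~\ref{ass:init}, as $d_1,d_2\to\infty$, $\widehat\cK(x,x')$ converges in probability to $\cK_{BWNN}(x,x')=f(\langle x,x'\rangle)$, where
\begin{equation}\label{eq:f}
f(t)=(at+\beta^2)\,\kappa_0(\rho t)+a\,\kappa_1(\rho t).
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:kernel}. The arcsine series then gives the next lemma; see Appendix~\ref{app:taylor}.

\begin{lemma}\label{lem:taylor}
If $\beta\ne0$, the Taylor coefficients of $f$ satisfy $f_n\asymp(n+1)^{-3/2}\rho^n$ for all $n\ge0$. If $\beta=0$, this holds for all even $n$, and $f_n=0$ for odd $n\ge3$.
\end{lemma}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:init}, $\cK_{BWNN}$ has the decomposition \eqref{eq:mercer} with eigenvalues $u_k=\lambda_k(f)\ge0$. Let
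\[
C=\frac{1+\sqrt{1-\rho^2}}{\rho}>1 .
\]
If $\beta\neq0$, there are $A_1,A_2>0$, depending only on $d,c,\beta,\rho$, such that for all $k\ge0$,
\begin{equation}\label{eq:main}
A_1(k+1)^{-(d+1)/2}\,C^{-k}\le u_k\le A_2(k+1)^{-(d+1)/2}\,C^{-k}.
\end{equation}
If $\beta=0$, the same holds for all even $k$, and $u_k=0$ for odd $k\ge3$.
\end{theorem}

\begin{proof}[Proof Sketch]
By \eqref{eq:poisson}, a Poisson kernel whose Taylor coefficients decay at rate $Q(s)$ has eigenvalues that decay at rate $s$. Since $Q(1/C)=\rho$, this identifies the base. To match the factor $n^{-3/2}$ as well, we average over the rate:
\[
g(t)=\int_0^\rho p_q(t)\,(\rho-q)^{(d-1)/2}\,dq .
\]
The beta integral \eqref{eq:beta} in the variable $q$ shows that $g_n\asymp f_n$. The same integral in the variable $s$ shows that $\lambda_k(g)\asymp(k+1)^{-(d+1)/2}C^{-k}$. Now apply \eqref{eq:compare}. The full proof is in Appendix~\ref{app:main}.
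\end{proof}

\begin{remark}[Relation to the original statement]
Theorem~\ref{thm:main} gives \eqref{eq:original} with both factors proportional to $k^{-(d+1)/2}$. The notation $\mathrm{Poly}$ must allow negative powers, as it does in the original proof: by \eqref{eq:main}, no base makes both bounds true with ordinary polynomials that are eventually positive. Nothing is lost by assuming $0<\rho<1$. At $\rho=0$ the function \eqref{eq:f} is affine, so $u_k=0$ for $k\ge2$. At $\rho=1$ there is no rounding noise and the decay is polynomial (Appendix~\ref{app:real}).
\end{remark}

\begin{remark}[The value of the base]
The statement \eqref{eq:original} leaves $C$ unspecified, but Appendix~C.5 of \citet{zhang2022} arrives at the order $k^{-(d-1)/2}(\rho/2)^k$, which disagrees with \eqref{eq:main}. That calculation derives a large-$k$ estimate for a fixed weight norm and then integrates it over all norms. The estimate is not uniform, and the integral is dominated by norms of order $\sqrt k$. For $\theta$ uniform on $[-1,1]$, the base is $3+2\sqrt2\approx5.83$ instead of $6$.
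\end{remark}

\subsection{Comparison with Gaussian kernel}

\citet{zhang2022} compare their NTK with $\cK_{RGauss}(x,x')=\E\exp(-V\|x-x'\|^2/\xi^2)$, where $V\sim\chi^2_d$ and $\xi>0$. Since $\E e^{-vV}=(1+2v)^{-d/2}$ for $v\ge0$,
\[
\cK_{RGauss}(x,x')=\Big(1+\frac{4(1-t)}{\xi^2}\Big)^{-d/2}=(1-q)^{d/2}\,p_q(t),\qquad q=\frac4{4+\xi^2}.
\]
By \eqref{eq:poisson}, its eigenvalues are exactly $(1-s)^{d-1}s^k/(1+s)$, where $s\in(0,1)$ solves $Q(s)=q$. The bandwidth $\xi^2=4(1-\rho)/\rho$ gives $s=1/C$.

This orders the reproducing kernel Hilbert spaces. For a kernel \eqref{eq:mercer} with positive eigenvalues $\lambda_k$, the space consists of the sums $\sum h_{k,j}Y_{k,j}$ with $\sum h_{k,j}^2/\lambda_k<\infty$ \citep[Section~4.5]{steinwart2008}. One such space is strictly contained in another whenever the ratio of their eigenvalues tends to zero. For $\beta\ne0$, the real weight kernel $\cK_{NN}$ has eigenvalues of order $(k+1)^{-d}$ (Appendix~\ref{app:real}). With the bandwidth above, it follows that
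\[
\cH_{\cK_{BWNN}}\subsetneq\cH_{\cK_{RGauss}}\subsetneq\cH_{\cK_{NN}} .
\]

\section{Discussion}

The exponential decay comes from two facts. Rounding multiplies correlations by $\rho$, and Poisson's formula converts the Taylor rate $\rho$ into the spectral rate $1/C$. The network enters the estimate only through the order of its Taylor coefficients. Like the original theorem, our result concerns the limiting kernel of the quasi neural network. The results of \citet{zhang2022} on training dynamics are separate statements, which we neither use nor reprove. We leave two questions open.
\begin{enumerate}
\item The constants in \eqref{eq:main} depend on $d$. Is there an equally short estimate that stays sharp when $d$ grows with $k$?
\item If several layers are rounded, what is the order of the Taylor coefficients, and how does $C$ depend on the depth?
\end{enumerate}

\begin{thebibliography}{99}\small

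\bibitem[Alegr\'ia et~al.(2021)]{alegria2021}
A.~Alegr\'ia, F.~Cuevas-Pacheco, P.~Diggle and E.~Porcu.
The $\mathcal F$-family of covariance functions: a Mat\'ern analogue for modeling random fields on spheres.
\emph{Spatial Statistics}, 43, 2021.

\bibitem[Axler et~al.(2001)]{axler2001}
S.~Axler, P.~Bourdon and W.~Ramey.
\emph{Harmonic Function Theory}. Second edition, Springer, 2001.

\bibitem[Azevedo and Menegatto(2014)]{azevedo2014}
D.~Azevedo and V.~A. Menegatto.
Sharp estimates for eigenvalues of integral operators generated by dot product kernels on the sphere.
\emph{J. Approx. Theory}, 177, 2014.

\bibitem[Bach(2017)]{bach2017}
F.~Bach.
Breaking the curse of dimensionality with convex neural networks.
\emph{J. Mach. Learn. Res.}, 18, 2017.

\bibitem[Bietti and Mairal(2019)]{bietti2019}
A.~Bietti and J.~Mairal.
On the inductive bias of neural tangent kernels. In \emph{NeurIPS}, 2019.

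\bibitem[Cantero and Iserles(2012)]{cantero2012}
M.~J. Cantero and A.~Iserles.
On rapid computation of expansions in ultraspherical polynomials.
\emph{SIAM J. Numer. Anal.}, 50, 2012.

\bibitem[Chen and Xu(2021)]{chen2021}
L.~Chen and S.~Xu.
Deep neural tangent kernel and Laplace kernel have the same RKHS. In \emph{ICLR}, 2021.

\bibitem[Cho and Saul(2009)]{cho2009}
Y.~Cho and L.~K. Saul.
Kernel methods for deep learning. In \emph{NIPS}, 2009.

\bibitem[Courbariaux et~al.(2015)]{courbariaux2015}
M.~Courbariaux, Y.~Bengio and J.-P. David.
BinaryConnect: training deep neural networks with binary weights during propagations. In \emph{NIPS}, 2015.

\bibitem[Dai and Xu(2013)]{dai2013}
F.~Dai and Y.~Xu.
\emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}. Springer, 2013.

\bibitem[Geifman et~al.(2020)]{geifman2020}
A.~Geifman, A.~Yadav, Y.~Kasten, M.~Galun, D.~Jacobs and R.~Basri.
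On the similarity between the Laplace and neural tangent kernels. In \emph{NeurIPS}, 2020.

\bibitem[Geifman et~al.(2022)]{geifman2022}
A.~Geifman, M.~Galun, D.~Jacobs and R.~Basri.
On the spectral bias of convolutional neural tangent and Gaussian process kernels. arXiv:2203.09255, 2022.

\bibitem[Hubbert et~al.(2022)]{hubbert2022}
S.~Hubbert, E.~Porcu, C.~J. Oates and M.~Girolami.
Sobolev spaces, kernels and discrepancies over hyperspheres. arXiv:2211.09196, 2022.

\bibitem[Jacot et~al.(2018)]{jacot2018}
A.~Jacot, F.~Gabriel and C.~Hongler.
Neural tangent kernel: convergence and generalization in neural networks. In \emph{NeurIPS}, 2018.

\bibitem[Murray et~al.(2023)]{murray2023}
M.~Murray, H.~Jin, B.~Bowman and G.~Mont\'ufar.
Characterizing the spectrum of the NTK via a power series expansion. In \emph{ICLR}, 2023. arXiv:2211.07844.

\bibitem[Scetbon and Harchaoui(2021)]{scetbon2021}
M.~Scetbon and Z.~Harchaoui.
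A spectral analysis of dot-product kernels. In \emph{AISTATS}, 2021. arXiv:2002.12640.

\bibitem[Steinwart and Christmann(2008)]{steinwart2008}
I.~Steinwart and A.~Christmann.
\emph{Support Vector Machines}. Springer, 2008.

\bibitem[Wang(2016)]{wang2016}
H.~Wang.
On the optimal estimates and comparison of Gegenbauer expansion coefficients.
\emph{SIAM J. Numer. Anal.}, 54, 2016. arXiv:1412.2525.

\bibitem[Williams(1996)]{williams1996}
C.~K.~I. Williams.
Computing with infinite networks. In \emph{NIPS}, 1996.

\bibitem[Zhang et~al.(2022)]{zhang2022}
K.~Zhang, M.~Yin and Y.-X. Wang.
Why quantization improves generalization: NTK of binary weight neural networks. arXiv:2206.05916, 2022.

\end{thebibliography}

\appendix

\section{NTK of quasi neural network}

\subsection{Proof of Lemma~\ref{lem:kernel}}\label{app:kernel}

\paragraph{The infinite-width limit.}
By the chain rule, \eqref{eq:ntk} equals
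\[
\Big(\frac c{d_1}\sum_ix_{1,i}x'_{1,i}+\beta^2\Big)\cdot\frac1{d_2}\sum_jw_{2,j}^2\,\tilde\psi'(\nu_j)\tilde\psi'(\nu'_j)
\;+\;\frac1{d_2}\sum_j\tilde\psi(\nu_j)\tilde\psi(\nu'_j).
\]
The first factor tends to $at+\beta^2$ by the law of large numbers. The vector $(\nu_1,\nu_1',\nu_2,\nu_2')$ is a normalized sum over $i$ of i.i.d.\ centered vectors. By the central limit theorem, it converges in law to two independent copies of a centered Gaussian pair $(\nu,\nu')$ with variances $a\rho$ and covariance $a\rho t$. Each of its moments is bounded uniformly in $d_1$, because given $\theta$ every coordinate is a centered Gaussian of variance at most $a$.

Let $X_j$ be the summand of either average over $j$, and let $M$ be its mean under the limiting law. The functions $\tilde\psi$ and $\tilde\psi'$ are continuous and grow at most linearly. Uniform integrability therefore gives $\E(X_1-M)^2=O(1)$ and $\E(X_1-M)(X_2-M)\to0$. Since the $X_j$ are exchangeable,
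\[
\E\Big(\frac1{d_2}\sum_jX_j-M\Big)^2=\frac1{d_2}\E(X_1-M)^2+\Big(1-\frac1{d_2}\Big)\E(X_1-M)(X_2-M)\to0 .
\]
Thus $\widehat\cK(x,x')$ tends in probability to $(at+\beta^2)\,\E[\tilde\psi'(\nu)\tilde\psi'(\nu')]+\E[\tilde\psi(\nu)\tilde\psi(\nu')]$.

\paragraph{The two expectations.}
Take standard normals $Z,Z'$, independent of each other and of $(\nu,\nu')$. Then $G=(\nu+\varsigma Z)/\sqrt a$ and $G'=(\nu'+\varsigma Z')/\sqrt a$ are jointly Gaussian, with unit variances and correlation $\rho t=\cos\omega$, where $\omega\in(0,\pi)$. In polar coordinates, $(G,G')$ has the law of $(R\cos\eta,R\cos(\eta-\omega))$, where $\eta$ is a uniform angle independent of $R>0$, and $\E R^2=2$. Both coordinates are positive exactly on the arc $\omega-\pi/2<\eta<\pi/2$. By \eqref{eq:act} and $\tilde\psi'(z)=\Pr(z+\varsigma Z>0)$,
\begin{align*}
\E[\tilde\psi'(\nu)\tilde\psi'(\nu')]&=\Pr(G>0,\,G'>0)=\frac{\pi-\omega}{2\pi}=\kappa_0(\rho t),\\
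\E[\tilde\psi(\nu)\tilde\psi(\nu')]&=a\,\E[\psi(G)\psi(G')]
=\frac a\pi\int_{\omega-\pi/2}^{\pi/2}\cos\eta\,\cos(\eta-\omega)\,d\eta\\
&=a\,\frac{(\pi-\omega)\cos\omega+\sin\omega}{2\pi}=a\,\kappa_1(\rho t).
\end{align*}
This proves \eqref{eq:f}.\qed

\subsection{Proof of Lemma~\ref{lem:taylor}}\label{app:taylor}

Write $\kappa_0(z)=\sum_n\gamma_nz^n$. By the arcsine series, $\gamma_0=1/4$, the other even coefficients vanish, and
\[
\gamma_{2j+1}=\frac{1}{2\pi(2j+1)}\cdot\frac{\Gamma(j+1/2)}{\sqrt\pi\,j!}\asymp(j+1)^{-3/2}.
\]
Since $\kappa_1'=\kappa_0$, equation \eqref{eq:f} gives
\[
f_0=\frac{\beta^2}4+\frac a{2\pi},\qquad
f_n=\Big[\beta^2\gamma_n+a\Big(\frac1\rho+\frac1n\Big)\gamma_{n-1}\Big]\rho^n\quad(n\ge1).
\]
Both $f_0$ and $f_1$ are positive. For even $n\ge2$ only the second term in the bracket survives, and it has order $n^{-3/2}$. For odd $n\ge3$ only the first survives, and it has order $n^{-3/2}$ unless $\beta=0$, when it vanishes.\qed

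\section{Eigenvalues of the NTK}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The coefficients $f_n$ are nonnegative and summable, so $u_k\ge0$ by \eqref{eq:monomial}, and \eqref{eq:mercer} holds. Put $r=1/C$ and $m=(d-1)/2$. Since $C+1/C=2/\rho$, we have $Q(r)=\rho$. Define
\[
g(t)=\int_0^\rho p_q(t)\,(\rho-q)^m\,dq .
\]

\paragraph{Taylor coefficients of $g$.}
The series in \eqref{eq:poisson} converges uniformly for $0\le q\le\rho$ and $|t|\le1$. Integrating it term by term and using \eqref{eq:beta},
\begin{equation}\label{eq:gtaylor}
g_n=\frac{\Gamma(n+d/2)}{\Gamma(d/2)\,n!}\int_0^\rho q^n(\rho-q)^m\,dq
\asymp(n+1)^{d/2-1}(n+1)^{-m-1}\rho^n=(n+1)^{-3/2}\rho^n .
\end{equation}

\paragraph{Eigenvalues of $g$.}
By Fubini's theorem, $\lambda_k(g)=\int_0^\rho\lambda_k(p_q)(\rho-q)^m\,dq$. Substitute $q=Q(s)$, with $Q'(s)=2(1-s^2)/(1+s^2)^2$. Then \eqref{eq:poisson} gives
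\begin{equation}\label{eq:geigen}
\lambda_k(g)=2\int_0^r s^k\,(1+s^2)^{d/2-2}\,\big(Q(r)-Q(s)\big)^m\,ds .
\end{equation}
As $r<1$, both $1+s^2$ and $Q'(s)$ lie between positive constants on $[0,r]$. In particular $Q(r)-Q(s)\asymp r-s$. Using \eqref{eq:beta} again,
\[
\lambda_k(g)\asymp\int_0^rs^k(r-s)^m\,ds\asymp(k+1)^{-(d+1)/2}C^{-k}.
\]

\paragraph{Comparison.}
If $\beta\ne0$, Lemma~\ref{lem:taylor} and \eqref{eq:gtaylor} give $f_n\asymp g_n$ for all $n$. By \eqref{eq:compare}, $u_k\asymp\lambda_k(g)$, which is \eqref{eq:main}.

Now let $\beta=0$. The substitution $x\mapsto-x$ shows that \eqref{eq:monomial} vanishes when $n+k$ is odd. For even $k$, only even $n$ contribute to $\lambda_k(f)$ and $\lambda_k(g)$, so the same comparison applies. For odd $k\ge3$ we get $u_k=f_1\lambda_k(t)=0$, because linear functions are orthogonal to harmonics of degree $k$.\qed

\subsection{Real weight neural network}\label{app:real}

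Setting $\rho=1$ in \eqref{eq:f} gives the NTK $\cK_{NN}$ of a two-layer ReLU network with real weights. The proof of Lemma~\ref{lem:taylor} is unchanged. Equations \eqref{eq:gtaylor} and \eqref{eq:geigen} also remain valid, with $r=1$: the integrable bound $p_q(|t|)(1-q)^m\le(1-q)^{-1/2}$ justifies both interchanges. Now $Q(1)-Q(s)=(1-s)^2/(1+s^2)$ vanishes to second order. Hence
\[
\lambda_k(f)\asymp\lambda_k(g)\asymp\int_0^1s^k(1-s)^{d-1}\,ds\asymp(k+1)^{-d},
\]
for all $k$ if $\beta\ne0$ and for even $k$ if $\beta=0$. This recovers the rate of \citet{bietti2019} and \citet{geifman2020}.

\end{document}
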